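# Steering Gradient Descent to Any Interpolant with Step Sizes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

When a least squares problem has many minimisers, the one selected by gradient descent (GD) is attributed to an *implicit bias*: towards the kernel interpolant in lazy training, and towards flat minima at large constant step size [21]. We prove in three standard settings that a schedule of positive step sizes can override these biases completely, with the data and initialisation held fixed. (1) For lazily trained networks of any depth, GD can converge arbitrarily close to *any* interpolating combination of the initial features, although the hidden weights barely move. For two layers, this gives every continuous function consistent with the data. (2) For wide two-layer tanh networks at Gaussian initialisation, GD can fit the training set while attaining arbitrary prescribed labels on almost every finite test set. In both cases the step sizes stay within a constant factor of the stability threshold. (3) For square deep matrix factorisation, the points reachable from almost every initialisation in the basin of the solution manifold are dense in parameter space. The proofs reduce GD to a control system on the solution manifold.

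## 1 Introduction

Gradient descent on an objective $\ell:\mathbb R^p\to\mathbb R$ is the iteration
$$w_{t+1}=\mathrm{GD}_{\eta_t}(w_t):=w_t-\eta_t\nabla\ell(w_t).$$
We call the sequence of positive numbers $(\eta_t)$ its *schedule*. In overparametrised regression the minimisers of $\ell$ form a manifold $M$, whose points fit the training data equally well but may disagree on every other input. A theory of generalisation must say which of them GD selects.

Two answers are well established. When the parameters move little, GD with a stable step size selects the kernel interpolant [6, 13, 16]. At the edge of stability [7], it drifts towards minima of small *sharpness*, the largest Hessian eigenvalue [4, 8]. Both answers concern particular step size rules, whereas in practice the schedule is tuned. This raises a basic question: *which minimisers can GD reach if only its schedule is varied?*

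**The contributions of [21]:** Building on [20], MacDonald and Vidal give a normal form for GD near a manifold of flat minima, for any number $q$ of observations and a constant step size near the stability threshold. One direction normal to $M$ oscillates, and the remaining $q-1$ contract. The oscillation drives Riemannian GD on the sharpness along $M$. They deduce three local convergence theorems and verify their hypotheses for deep matrix factorisation. Among the problems they leave open are the behaviour of GD away from the flat minima, and the possibility of directing it to distinguished minima.

The drift in this normal form is quadratic in the oscillation, so its direction cannot be reversed by changing the amplitude. This suggests that a preference for flatness is intrinsic to GD. We show that it is not. With variable step sizes, the $q-1$ contracting directions become controls, and the higher order terms can determine the learned function.

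**Technical challenges of analysis:**

1. There is one scalar control, and it must be positive. The residual has $q$ components, and all must be steered while their nonlinear interactions are kept in check.
2. The leading order drift along $M$ is irreversible. The desired motion must be extracted from terms of arbitrarily high order, with estimates independent of the number of parameters.
3. Reaching distant minimisers requires steps that leave every neighbourhood of $M$ on which a normal form holds.

**Paper contributions:** Our results can be summarised as follows.

> In lazy networks, wide two-layer networks and deep matrix factorisation, the step size schedule alone can decide which solution GD finds.

1. For analytic least squares problems with generically simple kernel spectrum, we prove that step sizes can move GD from $M$ to any point of the corresponding affine normal space (Theorem 4.1).
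2. For models with a linear readout, we give a rank condition under which the predictions are locally controllable, with bounded step sizes and dimension-free constants (Theorem 4.2).
3. We verify this condition for lazy networks of any depth and for wide two-layer networks (Theorems 5.1 and 5.3).
4. We prove that every minimiser of a square deep matrix factorisation problem, however sharp, can be approached (Theorem 5.4).

## 2 Related work

**Implicit bias and step size:** Besides the work above, the effect of the step size on the selected solution has been studied in the catapult phase [18], in diagonal linear networks [9], and recently for Adam [12]. Li, Wang and Arora [19] describe the drift of stochastic GD along $M$ by expanding the limit map of gradient flow [10] to second order. We use the same map, to all orders. Bai and Lee [5] exploit higher order terms of wide networks by randomising the training procedure. These works determine the outcome of given procedures. We study the set of outcomes of unmodified GD over all schedules.

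**Reachability and control:** Josz and Ouyang [15] prove that GD can converge to any local minimum of a smooth semialgebraic function, but they choose the initial point. Other work steers training through the labels [2] or the order of minibatches [22]. Agarwal, Goel and Zhang [1] construct objectives which only a specific schedule minimises. To our knowledge, no earlier result shows that step sizes alone can prescribe the predictions of a neural network.

We borrow three ideas from control theory. Lemma B.2 is a positive-control version of near-controllability for bilinear systems [24]. The maximal rank argument in Lemma C.1 is standard in accessibility theory [14], and the symmetrisation in that lemma follows Sussmann [23].

## 3 Theoretical setting

### 3.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, and $T_xM$ and $\nu_xM$ for tangent and normal spaces. Multiplying $\ell$ or the inner product on $\mathbb R^p$ by a positive constant only rescales the schedule. We use this freedom, and transposes denote adjoints for the inner product in use.

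### 3.2 Problem setting

Let $f:\mathbb R^p\to\mathbb R^q$ be real analytic, let $\tau\in\mathbb R^q$, and set
$$r(w):=f(w)-\tau,\qquad \ell(w):=\tfrac12|r(w)|^2,\qquad K(w):=Df(w)Df(w)^T.$$
The largest eigenvalue of $K$ is $\lambda_1$. The *solution manifold* $M$ consists of the zeros of $r$ at which $K$ is invertible. On $M$, $\lambda_1$ is the sharpness and $\nu_xM$ is the range of $Df(x)^T$. Let $M^\circ\subset M$ be the set on which $K$ has simple spectrum, and let $M'$ be the union of the components of $M$ that meet $M^\circ$.

The *basin* $\mathcal B$ is the set of $w$ whose gradient flow converges to a point $\pi(w)\in M$. We call $x\mapsto x+Df(x)^Tz$ a *jump* and $w\mapsto\pi(w)$ a *relaxation*. Their composite is
$$\kappa_z(x):=\pi\big(x+Df(x)^Tz\big),\qquad x\in M,\ z\in\mathbb R^q,$$
where defined. Finally, $\mathcal R(w_0)$ is the closure of the set of all iterates of $w_0$ under all schedules.

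A *readout model* has parameters $w=(a,\theta)$ and
$$f(w)=\Phi(\theta)a\in\mathbb R^q,\qquad g(w)=\Psi(\theta)a\in\mathbb R^n.$$
Here $g$ lists the quantities that we wish to control, such as test predictions. It does not enter the loss.

Fix $x_0=(0,\theta_0)$, and abbreviate $\Phi=\Phi(\theta_0)$ and $\Psi=\Psi(\theta_0)$. Let $P$ be the orthogonal projection onto $\ker\Phi$. For a unit eigenvector $e$ of $K(x_0)=\Phi\Phi^T$, define
$$B:=D_\theta\big(\Phi(\theta)^Te\big)\big|_{\theta_0},\qquad N:=BB^T,\qquad v_k:=(PN)^k\Phi^Te\quad(k\ge1).\tag{1}$$
Equip the complexified parameter space with any norm of the form $\|w\|=\max\{\|a\|,\|\theta\|\}$.

**Assumption 3.1.** There is $C\ge1$ such that:

1. The maps $f$, $g$ and $\nabla f_1,\dots,\nabla f_q$ extend holomorphically to the ball $\|w-x_0\|<1/C$, and are bounded there by $C$.
2. The eigenvalues of $K(x_0)$, and the gaps between them, are at least $1/C$.
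3. For some $e$, the matrix $[\Psi v_1,\dots,\Psi v_n]$ has an inverse of norm at most $C$.

### 3.3 Case studies

**Lazy networks.** Following the scaling of [6], consider the predictor
$$\xi\mapsto\alpha\sum_{j=1}^m a_j\,\sigma\big(u_j\cdot h(\vartheta;\xi)+b_j\big),\qquad\theta=(u,b,\vartheta),\tag{2}$$
trained on inputs $\xi_1,\dots,\xi_q$ with labels $\tau$. The activation $\sigma$ is the logistic sigmoid, softplus, SiLU or GELU. The backbone $h$ may be any map, analytic in $\vartheta$, that separates the training inputs for some value of $\vartheta$. It can thus be a deep network or simply $h=\xi$. All parameters are trained. We put $\Phi(\theta)_{ij}=\sigma(u_j\cdot h(\vartheta;\xi_i)+b_j)$.

**Wide networks.** Without any additional scale factor, consider
$$\xi\mapsto\sum_{j=1}^m a_j\tanh(u_j\cdot\xi),\qquad \xi\in\mathbb R^d,\tag{3}$$
initialised with independent $u_j\sim\mathcal N(0,I_d)$ and $a_j\sim\mathcal N(0,1/m)$. Both layers are trained with the same step size.

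**Matrix factorisation.** For $L\ge2$ and an invertible $\tau\in\mathbb R^{d\times d}$, consider
$$f(W_1,\dots,W_L)=W_L\cdots W_1,\qquad W_l\in\mathbb R^{d\times d}.\tag{4}$$

## 4 GD as a control system on the solution manifold

The first theorem turns one positive control into $q$ unconstrained controls.

**Theorem 4.1.** *There is a null set $\mathcal E\subset\mathbb R^p$, depending only on $f$ and $\tau$, with the following property. If $w_0\notin\mathcal E$, then $\mathcal R(w_0)$ is forward invariant under gradient flow and under every $\mathrm{GD}_\eta$, and*
$$x\in\mathcal R(w_0)\cap M'\quad\Longrightarrow\quad x+\nu_xM\subset\mathcal R(w_0).$$

The proof, in Appendix B, shrinks all components of the residual at the same rate until the dynamics are effectively linear. It then turns the residual in the desired direction and takes a long step.

Thus every composite of the maps $\kappa_z$ can be approximated. The next theorem, proved in Appendix C, describes what such composites achieve.

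**Theorem 4.2.** *Suppose that Assumption 3.1 holds. For each $\delta>0$ there are $\rho>0$ and $\bar\eta<\infty$, depending only on $(q,n,C,\delta)$, such that the following holds. Let $w_0\notin\mathcal E$ and $y\in\mathbb R^n$, with*
$$|\tau|<\rho,\qquad\|w_0-x_0\|<\rho,\qquad|y|<\rho.$$
*Then for every $\delta'>0$ there is a schedule bounded by $\bar\eta$ whose iterates stay within $\delta$ of $x_0$ and converge to some $x_\infty\in M$ with $|g(x_\infty)-y|<\delta'$.*

The mechanism is visible in the model $f=\sum_jc_ja_j\theta_j$. Gradient flow conserves $\theta_j^2-a_j^2$, while a jump multiplies it by $1-z^2c_j^2$. This is the irreversible drift towards flatness. The same jump adds
$$zc_j+\tfrac13z^3c_j^3+\tfrac15z^5c_j^5+\cdots$$
to $\operatorname{artanh}(a_j/\theta_j)$, while relaxation only adds multiples of the vector $(c_j)$. Over a sequence of jumps, finitely many of the sums $\sum_tz_t^3,\sum_tz_t^5,\dots$ can be prescribed independently, with either sign. These odd terms move the readout through the span of the $v_k$. In general the maps $\kappa_z$ do not commute, and we arrange the cancellations in a free algebra, independently of the model.

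## 5 Convergence theorems

### 5.1 Lazy regime

As $\alpha\to\infty$, gradient flow on (2) selects the interpolating readout closest to the initial one [6]. If $\theta$ were frozen, every schedule converging to a minimiser would do the same. An arbitrarily small motion of $\theta$ removes this restriction.

**Theorem 5.1.** *Consider (2) with $m>q$. Draw $(c_0,\theta_0)$ from any density, let $w_0=(c_0/\alpha,\theta_0)$, and fix $R,\delta>0$. With probability tending to one as $\alpha\to\infty$, the following holds for every $c_*\in\mathbb R^m$ with $\Phi(\theta_0)c_*=\tau$ and $|c_*|\le R$.*

*There is a schedule whose iterates stay within $\delta$ of $w_0$ and converge to a global minimiser $(a_\infty,\theta_\infty)$ with $|\alpha a_\infty-c_*|<\delta$. It satisfies $\eta_t\lambda_1(w_0)\le H$, where $H$ depends on $\theta_0$, $R$ and $\delta$ but not on $\alpha$.*

**Corollary 5.2.** *Let $h=\xi$, and draw the $(u_j,b_j)$ independently from a positive density. Let $X$ be a compact set containing the training inputs, and let $F:X\to\mathbb R$ be any continuous function with $F(\xi_i)=\tau_i$. Fix $\delta>0$. For all large $m$ and all $\alpha\ge\alpha_0(m)$, with probability at least $1-\delta$ some schedule makes GD converge to a global minimiser whose predictor is within $\delta$ of $F$, uniformly on $X$.*

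This holds even with a single training example.

### 5.2 Wide regime

Since the constants in Theorem 4.2 do not depend on the dimension, width can replace the factor $\alpha$.

**Theorem 5.3.** *Consider (3). For almost every choice of training inputs $\xi_1,\dots,\xi_q$ and test inputs $\xi'_1,\dots,\xi'_n$, and every $\delta>0$, there is $H<\infty$ with the following property. Let $\tau\in\mathbb R^q$ and $y\in\mathbb R^n$ be arbitrary. With probability tending to one as $m\to\infty$, there is a schedule such that:*

1. *$\eta_t\lambda_1(w_0)\le H$ for all $t$;*
2. *no weight ever moves more than $\delta$ from its initial value;*
3. *GD converges to a global minimiser whose test predictions are within $\delta$ of $y$.*

The number $n$ of test inputs may be arbitrarily large compared with $q$. Unrestricted tuning of the schedule can therefore memorise a validation set on which no gradient is ever computed. Theorems 5.1 and 5.3 and Corollary 5.2 are proved in Appendix D.

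### 5.3 Deep matrix factorisation

The last theorem is global and involves no scaling limit.

**Theorem 5.4.** *Consider (4). For almost every $w_0\in\mathcal B$, one has $\mathcal R(w_0)=\mathbb R^p$. In particular, for every $x\in M$ and $\delta>0$, some schedule makes GD converge to a global minimiser within $\delta$ of $x$.*

The basin contains a neighbourhood of the flat minima studied in [21]. GD can thus be sent from near that manifold to arbitrarily sharp minima. It can also be sent from almost anywhere in the basin to any chosen flat minimum. The proof is in Appendix E.

## 6 Limitations, discussion and conclusion

In the models considered here, a theorem on implicit bias must restrict the schedule. For networks, it does not suffice to know that GD converged, that its step sizes were of the order of $1/\lambda_1$, and that the hidden weights stayed near initialisation.

**Complexity of the schedules:** Our schedules depend sensitively on the initialisation and the desired outcome, and they cause large spikes in the loss. We do not bound their length, or give explicit values for $H$, $\alpha_0$ or the required width. The step sizes in Theorem 5.4 are not uniformly bounded. Which solutions are reachable with monotone schedules remains open.

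**Obstructions:** Some hypothesis on the model is necessary. For linear models, all iterates lie in one affine normal space. For scale-invariant losses, $|w_t|$ is nondecreasing under every schedule. A classification of such obstructions would be valuable.

**Other models:** We have not proved uniform approximation in the setting of Theorem 5.3. Nor have we treated rectangular factorisations, ReLU activations, or nonlinear networks far from initialisation.

## A Additional notation

For an open set $\Omega\ni w_0$ and $\bar\eta\in(0,\infty]$, consider the points reachable from $w_0$ with all step sizes below $\bar\eta$ and all iterates in $\Omega$. Their closure in $\Omega$ is denoted $\mathcal R(w_0;\Omega,\bar\eta)$.

By continuity, this set is invariant under steps of size below $\bar\eta$ that land in $\Omega$. By convergence of Euler's method, it is invariant under forward segments of gradient flow that stay in $\Omega$.

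We repeatedly use two facts. A nonzero analytic function on a connected manifold vanishes only on a null set. The preimage of a null set under a submersion is null.

## B Realising jumps by step sizes

**Lemma B.1.** *Suppose that $f$ and the $\nabla f_i$ are holomorphic and bounded by $C$ on the complex ball of radius $1/C$ about a real point $x_0$, and that $K(x_0)\succeq I/C$. Then on a complex neighbourhood of $(\tau,w)=(f(x_0),x_0)$, gradient flow converges along a path of length $O(|r(w)|)$ to a zero $\pi(w)$ of $r$, which is holomorphic in $(\tau,w)$. For real $(\tau,w)$, GD with a small constant step size also converges to a zero along a path of length $O(|r(w)|)$. All radii and constants depend only on $q$ and $C$.*

*Proof.* By Cauchy's estimates, $K(w)$ is within $1/(2C)$ of $K(x_0)$ on a smaller ball. There, $\dot r=-Kr$ gives $|r(t)|\le e^{-t/(2C)}|r(0)|$, while $\|\dot w\|=O(|r|)$. Trajectories starting in a still smaller neighbourhood therefore stay in the ball and converge uniformly. A uniform limit of holomorphic maps is holomorphic. For GD, argue in the same way from
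$$r(\mathrm{GD}_\eta w)=(I-\eta K(w))r(w)+O(\eta^2|r(w)|^2).\tag{5}$$
∎

The lemma applies at every point of $M$, for some $C$. Composing with finite-time flows shows that the basin is open in $(\tau,w)$, and that $\pi$ is analytic there. Moreover,
$$D\pi\,\nabla\ell=0.\tag{6}$$
Differentiating (6) and using $\pi|_M=\mathrm{id}$ shows that $D\pi(x)$ is the orthogonal projection onto $T_xM$. Hence $\pi:\mathcal B\to M$ is a submersion, and $(x,r)=(\pi(w),r(w))$ are coordinates near any point of $M$.

**Lemma B.2.** *Let $\lambda_1>\dots>\lambda_q>0$ and let $\mu_1,\dots,\mu_q$ be nonzero. There are finitely many $\eta_j>0$ with*
$$\prod_j(1-\eta_j\lambda_i)=\mu_i,\qquad i=1,\dots,q.$$
*They can be chosen smoothly in $\lambda$, and below a bound $\eta_0(\lambda)$ that is locally bounded and independent of $\mu$.*

*Proof.* By concatenation, it suffices to treat $\frac12\le|\mu_i|\le2$. Put $\lambda_{q+1}=0$. The step size $2/(\lambda_j+\lambda_{j+1})$ contributes a negative factor exactly for $i\le j$. Using a subset of these steps, we reduce to the case in which $\mu_i$ has sign $(-1)^{q+1-i}$.

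The polynomial of degree at most $q$ with value $1$ at $0$ and $\mu_i$ at $\lambda_i$ then has one simple root in each interval $(\lambda_{j+1},\lambda_j)$. The reciprocals of these roots are the remaining step sizes. Simple roots vary smoothly, and compactness gives the bound. ∎

For $\mu\in\{\frac12,2\}$ and $w$ near $M^\circ$, let $T_\mu(w)$ be the result of applying the steps of Lemma B.2 for the spectrum of $K(w)$, with all $\mu_i=\mu$. This map is smooth. By (5) and (6),
$$T_\mu(x,r)=\big(x+O(|r|^2),\ \mu r+O(|r|^2)\big).\tag{7}$$
Write $S_k(x,r)=(x,2^kr)$.

**Lemma B.3.** *Near any point of $M^\circ$, the maps $S_kT_{1/2}^k$ converge in $C^1$ to a local diffeomorphism $A$. The maps $T_2^kS_{-k}$ converge uniformly to a continuous map $U$. Both limits have the form $(x,r)+O(|r|^2)$.*

*Proof.* These maps are composites of the factors $S_{j+1}T_{1/2}S_{-j}$ and $S_jT_2S_{-j-1}$ respectively, for $0\le j<k$. By (7), each factor differs from the identity by $O(2^{-j}|r|^2)$, and its derivative differs from the identity by $O(2^{-j}|r|)$.

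These errors are summable. Hence all composites are defined on a common neighbourhood and have derivative $I+O(|r|)$. In the first sequence, each new factor is applied last, so the maps and their derivatives are uniformly Cauchy. In the second, each new factor is applied first, and the uniform Lipschitz bound makes the maps uniformly Cauchy. ∎

**Lemma B.4.** *There is a null set $\mathcal E$ such that the following hold for every $w_0\notin\mathcal E$ and every $\mathcal R=\mathcal R(w_0;\Omega,\bar\eta)$.*

1. *Each point of $\mathcal R\cap M'$ is a limit of points of $\mathcal R\cap M^\circ$.*
2. *If $x\in\mathcal R\cap M^\circ$ and $\bar\eta>\eta_0$ near $x$, then $U(x,s)\in\mathcal R$ for all small $s\in\mathbb R^q$.*

*Proof.* Cover $M^\circ$ by countably many neighbourhoods from Lemma B.3. Call a point $w$ of one of them *degenerate* if $A(w)=(x',r')$ with $r'$ orthogonal to an eigenvector of $K(x')$. Since $A$ is a local diffeomorphism, the degenerate points form a null set. Let $\mathcal E_0$ be its union with the null set $\pi^{-1}(M'\setminus M^\circ)$.

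Call $\eta>0$ *admissible* if it is rational and $1/\eta$ is not an eigenvalue of $\nabla^2\ell(0)$. Then $\det D\mathrm{GD}_\eta$ is a nonzero analytic function, so $\mathrm{GD}_\eta$ pulls null sets back to null sets. Let $\mathcal E$ be the union of the preimages of $\mathcal E_0$ under all finite admissible schedules. It is null. If $w_0\notin\mathcal E$, the admissible iterates of $w_0$ avoid $\mathcal E_0$. By continuity, $\mathcal R\setminus\mathcal E_0$ is therefore dense in $\mathcal R$.

For point 1, approximate the given point by $w\in\mathcal R\setminus\mathcal E_0$, and take $\pi(w)$.

For point 2, take such a $w$ close to $x$, and write $A(w)=(x',r')$. Suppose that $s$ is not orthogonal to any eigenvector of $K(x')$. Lemma B.2 gives steps with $\prod_j(I-\eta_jK(x'))r'=s$. Applying $T_{1/2}^k$ and then these steps takes $w$ to
$$S_{-k}\big((x',s)+o(1)\big),\qquad k\to\infty.$$
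Applying $T_2^k$ next gives $U(x',s)+o(1)$. For small $s$ and large $k$, all intermediate iterates lie in $\Omega$. Thus $U(x',s)\in\mathcal R$. Continuity removes the restriction on $s$. Finally let $w\to x$, so that $x'\to x$. ∎

*Proof of Theorem 4.1.* The invariance statements were noted in Appendix A. For $x\in\mathcal R(w_0)\cap M^\circ$ and large $\eta$, the set $\mathcal R(w_0)$ contains
$$j_\eta(x,z):=\mathrm{GD}_\eta\big(U(x,-z/\eta)\big)=x+Df(x)^Tz+O(1/\eta).\tag{8}$$
Let $\eta\to\infty$. Point 1 of Lemma B.4 extends the conclusion to $M'$. ∎

## C Local controllability

### C.1 A model-independent sequence of jumps

Put $s=2n+1$. Take the free associative real algebra on symbols $d_\beta$ of degree $|\beta|$, where $\beta\in\mathbb N^q\setminus\{0\}$. Let $\mathfrak A$ be its finite-dimensional quotient by the terms of degree greater than $s$. For $z\in\mathbb R^q$ and a finite sequence $Z=(z_1,\dots,z_J)$, set
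$$k(z):=1+\sum_\beta z^\beta d_\beta,\qquad k(Z):=k(z_1)\cdots k(z_J).$$
Let $\Delta_\varepsilon$ be the automorphism that multiplies terms of degree $j$ by $\varepsilon^j$. Then $k(\varepsilon Z)=\Delta_\varepsilon k(Z)$. Define the subspaces
$$\mathfrak h(Z):=\big(\operatorname{range}Dk(Z)\big)k(Z)^{-1},\qquad\mathfrak g:=\sum_Z\mathfrak h(Z).$$
The space $\mathfrak g$ is invariant under every $\Delta_\varepsilon$.

**Lemma C.1.** *There is $Z_*$ such that $k(Z_*)$ has only terms of even degree. Moreover, there is a smooth map $Y\mapsto Z(Y)$, defined near $0\in\mathfrak g$, with $Z(0)=Z_*$ and*
$$k(Z(Y))=\exp(Y)\,k(Z_*).$$

*Proof.* For concatenations, the product rule gives
$$\mathfrak h(Z,Z')=\mathfrak h(Z)+k(Z)\mathfrak h(Z')k(Z)^{-1}.\tag{9}$$
Choose $Z$ to maximise $\dim\mathfrak h(Z)$. Then (9) gives $k(Z)\mathfrak g\,k(Z)^{-1}\subset\mathfrak h(Z)$, so $\mathfrak h(Z)=\mathfrak g$ by dimension.

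By (9), conjugation by any $k(Z')$ preserves $\mathfrak g$. Differentiating in $Z'$ gives $[\mathfrak g,\mathfrak g]\subset\mathfrak g$. Thus $\exp\mathfrak g$ is a nilpotent Lie group. It contains every $k(Z')$, since the curve $t\mapsto k(tZ')$ starts at $1$ and has logarithmic derivative in $\mathfrak g$. The map $k$ is a submersion into this group at every sequence that begins with $Z$.

Split $k(Z)=k_++k_-$ into its even and odd parts. The odd part of
$$k(Z,-Z)=(k_++k_-)(k_+-k_-)$$
is $k_-k_+-k_+k_-$. As $k_+-1$ has no terms of degree below two, replacing $Z$ by $(Z,-Z)$ raises the lowest degree of the odd part by at least two. Finitely many repetitions give $Z_*$. A local section of the submersion gives $Z(Y)$. ∎

### C.2 Proof of Theorem 4.2

All implied constants below depend only on $(q,n,C)$. We may assume that $\delta$ is so small that the eigenvalues of $K$, and their gaps, exceed $1/(2C)$ on the ball $\Omega$ of radius $\delta$ about $x_0$. Then $\eta_0$ is uniformly bounded on $\Omega$. In Claims 1–3 we take $\tau=0$ and put
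$$E(Z):=g\big(\kappa_{z_J}\circ\cdots\circ\kappa_{z_1}(x_0)\big).$$

**Claim 1:** *There is a linear map $\Gamma:\mathfrak A\to\mathbb R^n$ of norm $O(1)$, vanishing in even degrees, such that*
$$E(\varepsilon Z)=\Gamma\big(\Delta_\varepsilon k(Z)\big)+O(\varepsilon^{s+1})$$
*for $Z$ near $Z_*$.*

For a function germ $F$ on $M$ at $x_0$, define operators $D_\beta$ by the Taylor expansion $F\circ\kappa_z=F+\sum_\beta z^\beta D_\beta F$. Set
$$\Gamma(d_{\beta_1}\cdots d_{\beta_j}):=(D_{\beta_1}\cdots D_{\beta_j}g)(x_0).$$
This is the coefficient of $z_1^{\beta_1}\cdots z_j^{\beta_j}$ in $E(z_1,\dots,z_j)$. By Lemma B.1, for each fixed number of jumps $E$ is holomorphic and uniformly bounded on a polydisc of uniform size. Cauchy's estimates bound both $\Gamma$ and the remainder.

The isometry $\iota(a,\theta)=(-a,\theta)$ fixes $x_0$ and changes the signs of $f$ and $g$. It preserves $\ell$, so $\iota\kappa_z=\kappa_{-z}\iota$. Hence $E$ is odd, and $\Gamma$ vanishes in even degrees.

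**Claim 2:** *There is a linear map $Y:\mathbb R^n\to\mathfrak g$ of norm $O(1)$ with $\Gamma Y(y)=y$.*

Let $\lambda$ be the eigenvalue of $e$. The jump $z=te$ takes $x_0$ to $(t\Phi^Te,\theta_0)$, where
$$\nabla\ell=t\lambda\,\big(\Phi^Te,\ tB^T\Phi^Te\big).\tag{10}$$
A tangent vector to $M$ at $x_0$ is a pair $(\dot a,\dot\theta)$ with $\Phi\dot a=0$. The derivative of $(x,z)\mapsto x+Df(x)^Tz$ at $(x_0,te)$ sends $(\dot a,\dot\theta,\dot z)$ to
$$\big(\dot a+tB\dot\theta+\Phi^T\dot z,\ \dot\theta+tB^T\dot a\big).$$
This equals the pair on the right of (10) when
$$\dot a=-\sum_{j\ge1}t^{2j}v_j,\qquad\dot\theta=tB^T(\Phi^Te-\dot a),\qquad\dot z=e-tK(x_0)^{-1}\Phi B\dot\theta.$$
The second components agree by definition. For the first components, apply $\Phi$ and $P$ separately, using $\dot a=-t^2PN(\Phi^Te-\dot a)$.

By (6), the derivative of $(x,z)\mapsto\kappa_z(x)$ annihilates $(\dot a,\dot\theta,\dot z)$. Introduce the vector fields $X_i(z):=(D\kappa_z)^{-1}\partial_{z_i}\kappa_z$ on $M$. Then $\sum_i\dot z_iX_i(te)=-(\dot a,\dot\theta)$ at $x_0$. Since $Dg(x_0)(\dot a,\dot\theta)=\Psi\dot a$, we obtain
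$$\sum_i\dot z_i(t)\,\big(X_i(te)g\big)(x_0)=\sum_{j\ge1}t^{2j}\Psi v_j.\tag{11}$$

The chain rule gives $\partial_{z_i}(F\circ\kappa_z)=X_i(z)(F\circ\kappa_z)$. Hence $(X_i(z)g)(x_0)$ agrees with $\Gamma(\partial_{z_i}k(z)\,k(z)^{-1})$ through order $s-1=2n$ in $z$. For $j\le n$, let $Y_j\in\mathfrak g$ be the coefficient of $t^{2j}$ in
$$\sum_i\dot z_i(t)\,(\partial_{z_i}k)(te)\,k(te)^{-1}.$$
By (11), $\Gamma Y_j=\Psi v_j$.

The operators $\Phi$, $\Phi^T$, $B$ and $B^T$ are blocks of $Df$, of $Df^T$, or of the derivative of $Df^Te$ at $x_0$. They have norm $O(1)$ by Cauchy's estimates, and so does $P=I-\Phi^TK(x_0)^{-1}\Phi$. Thus $Y_j=O(1)$, and point 3 of Assumption 3.1 proves the claim.

**Claim 3:** *For small $\varepsilon$, put $\gamma=\varepsilon^{s+1/2}$. There are sequences $Z_y=O(\varepsilon)$, continuous in $|y|\le2$, such that $E(Z_y)=\gamma\,(y+O(\varepsilon^{1/2}))$.*

The element $\gamma\Delta_{1/\varepsilon}Y(y)\in\mathfrak g$ is $O(\varepsilon^{1/2})$. We may therefore set $Z_y:=\varepsilon Z(\gamma\Delta_{1/\varepsilon}Y(y))$. Then
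$$k(Z_y)=\exp(\gamma Y(y))\,\Delta_\varepsilon k(Z_*)=\Delta_\varepsilon k(Z_*)+\gamma Y(y)+O(\gamma\varepsilon).$$
The first term is even, so $\Gamma$ annihilates it. Claims 1 and 2 finish the argument.

**Claim 4:** *For small $\tau$, real $x\in M$ near $x_0$, small $z$ and large $\eta$, the map $j_\eta(x,z)$ is defined and continuous, and (8) holds uniformly. If $\bar\eta>\max\{\eta,\sup_\Omega\eta_0\}$ and $x\in\mathcal R(w_0;\Omega,\bar\eta)$, then $j_\eta(x,z)$ belongs to the same set. The thresholds depend only on $(q,C,\delta)$.*

By (5), the estimate $r(T_2w)=2r(w)+O(|r(w)|^2)$ is uniform, and the steps forming $T_2$ have length $O(|r(w)|)$. Start from the point with coordinates $(x,2^{-l}\zeta)$, and let $2^{i-l}\zeta_i$ be the residual after $i\le l$ applications of $T_2$. Then
$$\zeta_{i+1}=\zeta_i+O(2^{i-l}|\zeta_i|^2).$$
For $|\zeta|$ below a uniform constant, it follows that $\zeta_i=\zeta+O(|\zeta|^2)$, and that all iterates are within $O(|\zeta|)$ of $x$.

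The identity $U(x,\zeta)=T_2^iU(x,2^{-i}\zeta)$ therefore extends $U$ continuously to this uniform range, with
$$\|U(x,\zeta)-x\|=O(|\zeta|),\qquad r(U(x,\zeta))=\zeta+O(|\zeta|^2).$$
This proves (8) uniformly. The membership statement follows from Lemma B.4 and invariance under GD steps.

**Conclusion:** Fix $\varepsilon$ so that the error in Claim 3 is at most $\gamma/2$, and so that the jumps and relaxations stay well inside $\Omega$. Now restore $\tau$, start from $\pi(w_0)$, and replace each $\kappa_z$ by $\pi\circ j_\eta(\cdot,z)$. The sequence $Z_y$ leads to a point
$$x(y)\in M\cap\mathcal R(w_0;\Omega,\bar\eta),$$
which is continuous in $y$. By Lemma B.1 and Claim 4, these changes move the path by $O(\rho+1/\eta)$. Choose $\rho\le\gamma$ small and $\eta$ large, so that
$$|\gamma^{-1}g(x(y))-y|\le1\qquad\text{for }|y|\le2.$$
By Brouwer's theorem, $g(x(y))$ takes every value of norm at most $\gamma$. Approximate the required point $x(y)$ by an iterate, and continue with a small constant step size. Lemma B.1 gives convergence to a point of $M$ as close to $x(y)$ as desired. ∎

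## D Neural networks

### D.1 Lazy regime

Each of the four activations is analytic and satisfies, for every $t$ as $b\to-\infty$,
$$\sigma(b)\to0,\quad\sigma'(b)\to0,\quad\frac{\sigma(b+\beta t)}{\sigma(b)}\to\exp t,\quad\frac{\beta\,\sigma'(b+\beta t)}{\sigma(b)}\to\exp t.\tag{12}$$
Here $\beta=1/|b|$ for GELU and $\beta=1$ otherwise.

**Proposition D.1.** *For almost every $\theta_0$ in (2), the matrix $K=\Phi\Phi^T$ is invertible with simple spectrum, and for some eigenvector $e$ the vectors $v_1,\dots,v_{m-q}$ span $\ker\Phi$.*

*Proof.* Sum the Gram determinant of $v_1,\dots,v_{m-q}$ over the $q$ eigenlines of $K$. Each summand is even in $e$, and the $i$th eigenprojection is $\prod_{l\ne i}(K-\lambda_l)/(\lambda_i-\lambda_l)$. By symmetry in the eigenvalues, the sum becomes a polynomial in $\Phi$ and $D\Phi$ after multiplication by powers of the determinant and discriminant of $K$. It is then analytic in $\theta_0$. So it suffices to construct one example.

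Fix $\vartheta$ such that the $h_i=h(\vartheta;\xi_i)$ are distinct. We add neurons one at a time, each with weight $\beta\omega$ and a very negative bias $b$. Write $\epsilon=\sigma(b)$. By (12), the new column of $\Phi$ is
$$\epsilon\,(\varphi(\omega)+o(1)),\qquad\varphi(\omega)_i:=\exp(\omega\cdot h_i).$$
The vectors $\varphi(\omega)$ span $\mathbb R^q$. We can thus choose $q$ independent columns, each much smaller than its predecessors. Each adds one small positive eigenvalue to $K$, so $K$ becomes invertible with simple spectrum. This settles the case $m=q$, where $\ker\Phi=0$.

Throughout the construction, $K$ has positive entries. Take for $e$ its positive top eigenvector. The bias $b_j$ affects only the $j$th entry of $\Phi^Te$, and the corresponding derivative is a sum of nonzero terms of one sign. Hence $B$ has full row rank and $N\succ0$.

The $v_k$ span $\ker\Phi$ exactly when the symmetric operator $PN|_{\ker\Phi}$ has simple spectrum and no eigenvector orthogonal to $N\Phi^Te$. Assume this for the current network. Add a neuron, and mark the new quantities with tildes. The new neuron shares only the parameters $\vartheta$ with the old ones, so (12) gives
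$$\tilde N=\begin{pmatrix}N+o(1)&\epsilon(\nu(\omega)+o(1))\\ \epsilon(\nu(\omega)+o(1))^T&o(1)\end{pmatrix},\qquad\nu(\omega)=\sum_i\exp(\omega\cdot h_i)L_i\omega,$$
for certain linear maps $L_i$.

The new compressed operator converges to $PN|_{\ker\Phi}\oplus0$, which has simple spectrum. The eigenvectors that converge to old ones retain the required property. The remaining eigenvector can be written $\chi=(\chi',1)$, with eigenvalue $\mu=o(1)$. For some $c\in\mathbb R^q$,
$$(\tilde N-\mu)\chi=\tilde\Phi^Tc,\qquad\tilde\Phi\chi=0.$$
It follows that $\chi\cdot\tilde N\tilde\Phi^T\tilde e=\tilde\lambda_1\,c\cdot\tilde e$.

Solve the first block of the first equation for $\chi'$, and substitute in the second equation. With $G=\Phi N^{-1}\Phi^T$, this gives
$$\frac{c\cdot\tilde e}{\epsilon}\longrightarrow e^TG^{-1}\big(\Phi N^{-1}\nu(\omega)-\varphi(\omega)\big).$$
The functions $\exp(\omega\cdot h_i)$ and $\omega_l\exp(\omega\cdot h_i)$ are linearly independent, and $G^{-1}e\ne0$. The limit is therefore nonzero for some $\omega$, which completes the induction. ∎

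*Proof of Theorem 5.1.* Divide the model and labels by $\alpha$. Let $n=m-q$, and let $\Psi$ be a constant matrix whose rows form a basis of $\ker\Phi(\theta_0)$. By Proposition D.1, Assumption 3.1 holds almost surely, with $C$ independent of $\alpha$. For each $\alpha$, almost surely $w_0\notin\mathcal E$.

Apply Theorem 4.2 with radius $\delta_1<\delta/2$, tolerance $\delta_1/\alpha$ and $y=\Psi c_*/\alpha$. Its smallness conditions hold for all large $\alpha$. The limit $c=\alpha a_\infty$ satisfies
$$\Phi(\theta_\infty)c=\tau,\qquad|\Psi(c-c_*)|<\delta_1.$$
The square matrix formed by the rows of $\Phi(\theta_0)$ and $\Psi$ is invertible. Hence $|c-c_*|=O((1+R)\delta_1)$, which is below $\delta$ for small $\delta_1$. The product $\eta_t\lambda_1(w_0)$ is unaffected by the normalisation, so it is bounded independently of $\alpha$. ∎

*Proof of Corollary 5.2.* For continuous nonpolynomial $\sigma$, the functions $\sigma(u\cdot\xi+b)$ span a dense subspace of $C(X)$ [17]. Fix $q$ neurons with invertible feature matrix. Approximate $F$ closely by a finite network, and use these $q$ neurons to correct the errors at the training inputs. This gives an exact interpolant within $\delta/2$ of $F$.

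Such an interpolant persists, with bounded readout, under small perturbations of its neurons. For large $m$, with high probability the initialisation contains a perturbation of each of them. Apply Theorem 5.1 with a sufficiently small tolerance. ∎

### D.2 Wide regime

*Proof of Theorem 5.3.* Divide the predictor, the labels and the inner product by $m$. Let $g$ be the normalised test predictions, put $x_0=(0,u)$, and use the norm $\max_j\max\{|a_j|,|u_j|\}$. Then
$$\nabla f_i=\big(\tanh(u_j\cdot\xi_i),\ a_j\tanh'(u_j\cdot\xi_i)\,\xi_i\big)_{j=1}^m.$$
Since $\tanh$ is bounded and holomorphic on a strip, point 1 of Assumption 3.1 holds uniformly in $m$. The quantities $\tau/m$, $y/m$ and $\|w_0-x_0\|=\max_j|a_j|$ tend to zero in probability.

It remains to verify points 2 and 3 with $C$ independent of $m$. Theorem 4.2, with radius $\delta/2$ and tolerance $\delta/m$, then gives the result. Below, $u\sim\mathcal N(0,I_d)$ and $t_i=\tanh(u\cdot\xi_i)$.

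**Claim 1:** *For almost all training inputs, the functions $t_i$ are algebraically independent, and $K_\infty:=\mathbb E[tt^T]$ is invertible with simple spectrum.*

Almost all tuples $(\xi_i)$ are linearly independent over $\mathbb Q$. For these, distinct monomials in the functions $\exp(2u\cdot\xi_i)$ are distinct exponentials. These functions are thus algebraically independent, and so are their Möbius images $t_i$. In particular, $K_\infty\succ0$.

Now fix nonzero inputs and replace each $\xi_i$ by $s_i\xi_i$. The function $s\mapsto\tanh(sb)$ is holomorphic on $\operatorname{Re}s>0$, and locally bounded uniformly in $b\in\mathbb R$. Hence $K_\infty$ is analytic in $(s_i)\in(0,\infty)^q$. Choose the $s_i$ successively, each very small and preserving rational independence. Each new input adds one small positive eigenvalue, so the spectrum is simple. The discriminant is therefore nonzero for almost all $(s_i)$, and Fubini's theorem proves the claim.

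Point 2 follows by the law of large numbers.

Let $e$ be a top unit eigenvector of $K_\infty$, and form the vectors (1) in $L^2$ of the Gaussian measure. There $\Phi^Te=e\cdot t$, the projection $P$ subtracts a linear form in $t$, and $N$ is multiplication by the quartic
$$\Big|\sum_ie_i(1-t_i^2)\xi_i\Big|^2.$$
Thus $v_k$ is an odd polynomial in $t$ of degree exactly $4k+1$. By Claim 1, the $v_k$ are linearly independent, bounded, odd functions of $u$.

**Claim 2:** *If $v\ne0$ is continuous, bounded and odd, then $\psi_v(\xi):=\mathbb E[v(u)\tanh(u\cdot\xi)]$ vanishes only on a null set.*

Polynomials are dense in Gaussian $L^2$. So for some odd $j$, the polynomial $\omega\mapsto\mathbb E[v(u)(u\cdot\omega)^j]$ is nonzero. All odd derivatives of $\tanh$ at $0$ are nonzero. For almost every $\omega$, the smooth function $s\mapsto\psi_v(s\omega)$ therefore has nonzero $j$th derivative at $0$. It is analytic on $(0,\infty)$, so it has only countably many zeros there. Fubini's theorem proves the claim.

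Expanding along the last row and using Claim 2 shows, by induction on $n$, that
$$\det\big(\psi_{v_k}(\xi'_l)\big)_{l,k\le n}\ne0$$
for almost all test inputs. At width $m$, the matrix $[\Psi v_1,\dots,\Psi v_n]$ is obtained from this one by replacing finitely many expectations with empirical averages. The dependence on these averages is continuous, because $K_\infty$ is invertible with simple spectrum. The law of large numbers gives point 3. ∎

## E Matrix factorisation

We prove Theorem 5.4. After an isometry, we may assume that $\tau$ is diagonal with positive entries. Write $W_{l:k}=W_l\cdots W_k$. A jump by $Z\in\mathbb R^{d\times d}$ adds
$$G_l=W_{L:l+1}^TZW_{l-1:1}^T$$
to layer $l$. Gradient flow conserves the matrices $D_l=W_{l+1}^TW_{l+1}-W_lW_l^T$ [3]. Since $W_{l+1}^TG_{l+1}=G_lW_l^T$, a jump changes $D_l$ by exactly
$$G_{l+1}^TG_{l+1}-G_lG_l^T.\tag{13}$$

Every zero of $r$ is regular. The partial products $P_l=W_{l:1}$, for $0<l<L$, identify $M$ with $GL(d)^{L-1}$. We set $P_0=I$ and $P_L=\tau$.

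**Lemma E.1.** *One has $M'=M$.*

*Proof.* At a diagonal point, the eigenvalues of $K$ are
$$\lambda_{ij}=\sum_{l=1}^L\tau_{ii}^2\,(P_l)_{ii}^{-2}\,(P_{l-1})_{jj}^2.$$
These are distinct Laurent polynomials, since the term of degree $-2$ determines $i$ and the term of degree $2$ determines $j$. So $M^\circ$ is nonempty. Orthogonal changes of basis in the hidden layers preserve $K$ and act transitively on the components of $M$. ∎

Fix $w_0\in\mathcal B\setminus\mathcal E$ and put $\mathcal R=\mathcal R(w_0)$. If $d=1$, assume also that the entries of $w_0$ have distinct squares. By Theorem 4.1, $\mathcal R$ is closed under jumps and relaxations. We refer to the $i$th diagonal entries of the $L$ layers as *mode* $i$.

**Lemma E.2.** *After an orthogonal change of basis in the hidden layers, $\mathcal R\cap M$ contains a diagonal point at which the entries of each mode have distinct squares.*

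*Proof.* For $d=1$, take $\pi(w_0)$. Suppose that $d\ge2$. Taylor expansion gives
$$\kappa_{\varepsilon Z}(x)=x+\varepsilon^2Q_Z(x)+O(\varepsilon^3),\qquad Q_Z:=\tfrac12D^2\pi[Df^TZ,Df^TZ].$$
Iterating this map and letting $\varepsilon\to0$ shows that $\mathcal R\cap M$ is forward invariant under the flow of $Q_Z$. Let $E_{ij}$ be the matrix units. Taking the Laplacian of (6) at a point of $M$ gives, as in [19],
$$\sum_{i,j}Q_{E_{ij}}=-\tfrac14\nabla_M\operatorname{tr}K.\tag{14}$$

Now $\operatorname{tr}K=\sum_ls_l^2p_{l-1}^2$, where $p_l=|P_l|$ and $s_l=|\tau P_l^{-1}|$. Since $s_lp_l\ge|\tau|$, a bound on the trace gives $p_{l-1}=O(p_l)$ and $s_l=O(s_{l-1})$. As $p_L=s_0=|\tau|$, this bounds every $P_l$ and $P_l^{-1}$. The trace therefore attains a minimum on the nonempty closed set $\mathcal R\cap M$. By (14), the minimiser is a critical point on $M$.

As a function of $S=P_l^TP_l$, the trace equals $c\operatorname{tr}(\tau^2S^{-1})+c'\operatorname{tr}S$ plus a constant, with $c,c'>0$. Criticality forces $S$ to be a multiple of $\tau$ (compare [11]). An orthogonal change of basis thus makes the minimiser diagonal.

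Fix $i\ne j$. The field $Q_{E_{ij}}$ is equivariant under simultaneous conjugation of all layers by a diagonal sign matrix, since this sends $E_{ij}$ to $\pm E_{ij}$. Its flow therefore preserves diagonal points. At such points $G_l=g_lE_{ij}$ with $g_l\ne0$. By (13), each $(D_l)_{ii}$ has derivative $-g_l^2<0$ along this flow.

So all differences of squares in mode $i$ are strictly monotone, and a short flow makes them nonzero. Treat each mode in turn, for times short enough to preserve the earlier inequalities. ∎

**Lemma E.3.** *For every tuple $O=(O_1,\dots,O_L)$ of orthogonal matrices, there is a neighbourhood $\mathcal O$ of $O$ such that $\Lambda\mathcal O\subset\mathcal R$ for all large $\Lambda$.*

*Proof.* Let $x=(W_l)$ be the point of Lemma E.2. The jump $Z=\Lambda\tau^{-1}$ leads to $x+\Lambda w^\circ$, where $w^\circ=(W_l^{-1})$. Dividing the parameters by $\Lambda$ turns this point into $w^\circ+x/\Lambda$, and the target into $\tau/\Lambda^L$. We first construct a finite chain of jumps and relaxations from $w^\circ$ for the target $0$, and then perturb it. For small $\varepsilon$, put $s_1=0$ and $s_l=\varepsilon^{L+1-l}$ for $l\ge2$.

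**Diagonal stage:** Under diagonal jumps, the modes evolve as independent scalar factorisations $(c_1,\dots,c_L)$. Suppose that $c_k^2$ is the unique smallest square. The scalar kernel is at least $\prod_{l\ne k}(c_l^2-c_k^2)$, which is positive and conserved. The flow thus converges to a regular zero, subtracting $c_k^2$ from every square. From that zero, a jump can give $c_k$ any value while leaving the other entries fixed.

Relax $w^\circ$, and refill the vanishing entry with a very large value. Relax again, so that the smallest of the other entries vanishes, and refill that entry. Continue until every entry has been refilled once. At each refill, choose the value so that
$$c_l^2-c_k^2=s_l^2-s_k^2$$
for all pairs of refilled entries. If the first value is large enough, this is possible, and the refilled entries always dominate the others. A last relaxation gives $|c_l|=s_l$. Doing this in every mode produces layers equal to $s_l$ times diagonal sign matrices.

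**Matrix stage:** Let $B=(B_1,\dots,B_L)$ range over the closed ball of radius $\frac12$ about $O$, in the maximum of the operator norms. If one layer is zero and the others are invertible, the point is a regular zero. A jump can then replace the zero layer by any matrix, leaving the others fixed. For $l=1,\dots,L$, use such a jump to set layer $l$ equal to $B_l$, and then relax if $l<L$.

We claim that this relaxation sends layer $l+1$ to zero, and changes the others by a relative amount $O(\varepsilon^2)$. Write $W_j=\gamma_jV_j$, with $\gamma_j=1$ for $j\le l$ and $\gamma_j=s_j$ for $j>l$. By induction, the $V_j$ and their inverses are initially bounded. After rescaling time, the flow is
$$\dot V_j=-(\gamma_{l+1}/\gamma_j)^2\,\nabla_{V_j}\tfrac12|V_L\cdots V_1|^2.$$
For $j\ne l+1$, the prefactor is at most $\varepsilon^2$, so $\dot V_j=O(\varepsilon^2|V_{l+1}|^2)$. While these layers remain near their initial values,
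$$\tfrac{d}{dt}|V_{l+1}|^2=-2|V_L\cdots V_1|^2\le-c|V_{l+1}|^2$$
for some $c>0$ independent of $\varepsilon$. Integration proves the claim. The endpoint of the chain is therefore $B+O(\varepsilon^2)$, and it depends continuously on $B$. Fix $\varepsilon$ so that the error is at most $\frac18$.

**Perturbation:** Use the same jump vectors for the target $\tau/\Lambda^L$, starting from $w^\circ+x/\Lambda$. The diagonal stage remains diagonal, and its relaxations are continuous in the target and starting point by Lemma B.1 for the scalar models. The relaxations of the matrix stage end at regular zeros of the full model, so they are continuous too.

For large $\Lambda$, the endpoint is thus a continuous function of $B$, lies in $\mathcal R/\Lambda$, and is within $\frac14$ of $B$. By Brouwer's theorem, these endpoints cover the ball of radius $\frac14$ about $O$. ∎

*Proof of Theorem 5.4.* Let $(W_1^*,\dots,W_L^*)$ be arbitrary. Successive polar decompositions give $W_l^*=Q_lS_lQ_{l-1}^T$, with $S_l$ symmetric, $Q_l$ orthogonal and $Q_0=I$. Since $L\ge2$, there are symmetric matrices $E_l$ satisfying
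$$2\Big(E_l-\sum_jE_j\Big)=S_l.$$
By Lemma E.3, the point $w$ with layers $Q_l(\Lambda I+E_l)Q_{l-1}^T$ lies in $\mathcal R$ for large $\Lambda$. Expanding the gradient gives
$$Q_l^T\,\nabla_{W_l}\ell(w)\,Q_{l-1}=\Lambda^{2L-1}I+\Lambda^{2L-2}\Big(2\sum_jE_j-E_l\Big)+O(\Lambda^{2L-3}).$$
The contribution of $\tau$ is $O(\Lambda^{L-1})$, which is absorbed in the remainder.

One GD step of size $\Lambda^{2-2L}$ therefore lands at $(W_l^*)+O(1/\Lambda)$. As $\mathcal R$ is closed, it contains $(W_l^*)$, and so $\mathcal R=\mathbb R^p$. To converge near a prescribed $x\in M$, approach it by an iterate and continue with a small constant step size, using Lemma B.1. ∎
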